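# Superpolynomial Lower Bounds for Sums of Balanced Decomposable Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to bound the size of decomposable arithmetic circuits (AC) is to write the function as a sum of products $f_i(X_i)\,h_i(Y_i)$ over balanced partitions of its variables, and to count the summands. This count is known to be large for explicit functions when the factors are non-negative or when all partitions coincide. With signed factors and varying partitions, the best bound we know of is slightly below linear. The recent separation of VP from VNP does not settle this case, because the factors are arbitrary functions.

We give polynomial-time computable Boolean functions on $n$ variables such that, over every field, every function with the same support needs
$$2^{\Omega\left((\log n)^{3/2}/(\log\log n)^{1/4}\right)}$$
summands. For our Boolean functions the exponent is tight up to a constant factor. Over the reals, the same lower bound holds for the graph functions of de Colnet and Mengel on a family of graphs of maximum degree three. It follows that these functions are hard even for AC in which only the product nodes that involve more than 99% of the variables must be decomposable. The proofs use OpenAI's Euclidean pricing theorem for tensors and no complexity assumption. An exponential bound remains open.

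## 1 Introduction

Arithmetic circuits on $0/1$-variables are a common language for tractable probabilistic models (Darwiche 2003; Poon and Domingos 2011). Much of their tractability comes from *decomposability*, which asks that the two arguments of each product use disjoint sets of variables. Many lower bounds for decomposable circuits start from one observation (Valiant 1980; Raz and Yehudayoff 2011; Martens and Medabalimi 2014). A smooth decomposable AC of size $N$ for a function $F$ yields an identity
$$F=\sum_{i=1}^{N} f_i(X_i)\,h_i(Y_i),\tag{1}$$
where each $(X_i,Y_i)$ is a balanced partition of the variables. One then forgets the circuit and shows that (1) needs many summands, whatever the functions $f_i$ and $h_i$ are.

This works well in two situations. If the factors are non-negative, their supports give a cover by rectangles, and multi-partition communication complexity applies (Ďuriš et al. 2004; Bova et al. 2016). If all partitions are equal, the least $N$ is the rank of a matrix. De Colnet and Mengel (2021) use the second route for positive AC, which may contain negative constants. They prove an exponential bound for certain graph functions $F_G$, assuming *structured* decomposability so that the partitions coincide.

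Much less is known when the factors have signs and the partitions vary. To our knowledge, the best bound on $N$ for an explicit function of $n$ Boolean variables is $\Omega(n/\log n)$. It is implicit in the work of Alon, Kumar, and Volk (2020), who build on Raz, Shpilka, and Yehudayoff (2008). Large rank under every partition cannot give a superpolynomial bound, since polynomial-size decomposable circuits already achieve it (Raz and Yehudayoff 2008).

Superpolynomial lower bounds for circuits computing formal polynomials were obtained very recently (Claude 2026; OpenAI 2026). Raz (2026) reports bounds of up to $n^{\Omega(\log n/(\log\log n)^2)}$, and van Bremen and Pote (2026) draw consequences for knowledge compilation. These results give superpolynomial bounds for ordinary decomposable AC. They do not bound $N$ in (1), where a single factor may be arbitrarily hard to compute. In fact, the coefficient function of *every* multilinear polynomial of logarithmic degree satisfies (1) with polynomial $N$ (Lemma 1).

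In this paper we prove a superpolynomial lower bound for (1), with no condition on the factors and no condition on the partitions except balance. Write
$$L(n)=\frac{(\log n)^{3/2}}{(\log\log n)^{1/4}}.$$
We construct an explicit family of Boolean functions $B$ such that, over every field, each function with the same support as $B$ needs $2^{\Omega(L(n))}$ summands (Theorem 2). Over the reals we obtain the same bound for $F_G$, for a family of graphs of maximum degree three (Theorem 3). As a consequence, the lower bound applies to AC that are decomposable only near their output and are unrestricted everywhere else (Theorem 4).

Our tool is the Euclidean pricing theorem (OpenAI 2026), which assigns a price to a tensor whose indices are placed at points of a Euclidean space. We also take an idea from recent work on the Nisan–Wigderson polynomial (NW 2026). There, the price of a code tensor is shown to lose only about $\pi/4$ of a symbol against the trivial bound. This is then compared with the saving obtained by producing the tensor at two or more points.

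In a circuit one may choose a cut that divides the indices of the code evenly. In (1) there is no such choice, and one factor may receive all the indices. Our new ingredient is a group of *key* coordinates, written in binary and placed close to the origin. Every partition splits the key bits, and this forces a saving even at a factor that receives few or no indices. Because the keys are close to the origin, the information about how they are split is cheap to supply.

Our bounds fall short of the exponential bound known in the structured case. For ordinary decomposable AC they are also weaker than those implied by the recent circuit lower bounds. The advance is that they hold for (1) itself.

## 2 Preliminaries

Logarithms are in base two, $[d]=\{1,\dots,d\}$, and $\mathbb K$ is a field.

### 2.1 AC and Decomposable Products

An AC is a directed acyclic graph with one output node. Its inputs are constants, variables $x$, or complemented variables $\overline x=1-x$. Its other nodes are binary sums and products. Variables take values in $\{0,1\}$. The set of variables occurring below a node $g$ is $\mathit{var}(g)$.

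A product node is *decomposable* if its two arguments have disjoint sets of variables. A sum node is *smooth* if its two arguments have the same set of variables. The *support* $\mathit{supp}(F)$ of a function $F$ is the set of assignments on which $F$ is non-zero.

**Definition 1.** Let $0<\gamma\le 1/3$. A *decomposable product* on $n$ variables is a function $f(X)h(Y)$, where $(X,Y)$ is a partition of the variables and $f,h$ are arbitrary functions with values in $\mathbb K$. It is *$\gamma$-balanced* if $|X|,|Y|\ge\gamma n$. For $F:\{0,1\}^n\to\mathbb K$, we write $R_\gamma(F)$ for the least number of $\gamma$-balanced decomposable products whose sum is $F$.

The usual notion of balance is $\gamma=1/3$. Lower bounds for smaller $\gamma$ are stronger. The next lemma shows why hard polynomials of low degree are not enough for our purpose.

**Lemma 1.** *If $n\ge 6d\ge 6$ and every assignment in $\mathit{supp}(F)$ has at most $d$ ones, then $R_{1/3}(F)\le 4^d$.*

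*Proof.* Divide the variables into $2d$ groups of almost equal size. Each assignment in the support is zero on some union $Y$ of $d$ groups. Attribute it to one such $Y$. The part of $F$ attributed to $Y$ is a function of the other variables times the indicator of $Y=0$. Both sides have at least $n/2-d\ge n/3$ variables, and there are at most $4^d$ sets $Y$. ∎

### 2.2 Tensors and Euclidean Prices

A *tensor* is an array over $\mathbb K$ with finitely many indices, each ranging over a finite set. A *placement* $y$ assigns to each index a point of $\mathbb R^D$, called its *site*. Indices at the same site are read as a single index ranging over tuples. An index with only one value may be added or deleted freely.

A *local map* is a linear map applied to the combined index at one site. For example, one can locally copy an index, or *contract* two indices at the same site by identifying them and summing over their common value.

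The *shared label* of size $r$ on a set of sites has one index in $[r]$ at each site. Its entry is $1$ if all indices agree and $0$ otherwise. A shared label with two indices is a *wire*.

For a finite non-empty set $\Sigma\subset\mathbb R^D$ and a standard Gaussian vector $\xi$, let
$$\delta(\Sigma)=\sqrt{2\pi}\;\mathbb E\max_{p\in\Sigma}\langle\xi,p\rangle .$$
Then $\delta(\{p,p'\})=\|p-p'\|$. If $\Sigma$ lies in the unit ball, the usual bound on Gaussian maxima gives
$$\delta(\Sigma)\le 2\sqrt{\pi\ln|\Sigma|}.\tag{2}$$

The following theorem is the only deep result that we use without proof.

**Theorem 1** (Euclidean pricing; OpenAI 2026, as stated by Raz 2026, Definition 4.6 and Theorem 2). *For every field $\mathbb K$ and every $D\ge1$ there is a price $H(T;y)$, defined for all tensors $T$ and placements $y$ in $\mathbb R^D$. It is $-\infty$ for $T=0$ and a non-negative real otherwise, and it has the following properties.*

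- **(P1)** *The price of a tensor product is the sum of the prices of its factors.*
- **(P2)** *Local maps do not increase the price.*
- **(P3)** *A shared label of size $r$ on $\Sigma$ has price $\delta(\Sigma)\log r$. In particular, a wire costs its length times $\log r$.*
- **(P4)** *If $T_1,\dots,T_M$ have the same indices and the same placement $y$, with set of sites $\Sigma$, then*
$$H\Big(\sum_i T_i;y\Big)\le\max_i H(T_i;y)+\delta(\Sigma)\log M .$$

We need one further property. It is derived from (P1)–(P4) in the appendix, with no claim of priority.

**Lemma 2.** *For every non-zero tensor $T$, the function $y\mapsto H(T;y)$ is convex.*

## 3 Lower Bound for Sums of Decomposable Products

### 3.1 The Hard Function

Let $m$ be a large even integer and set
$$d=100m^2,\quad w=\big\lceil 10^4m^2\sqrt{\log m}\,\big\rceil,\quad q=2^w,\quad \ell=mw,\quad k=\frac{d+m}{2}.$$
Let $\mathcal C\subseteq\mathbb F_q^{d+m}$ be a Reed–Solomon code of dimension $k$. For every set $I$ of $k$ coordinates, the projection $c\mapsto c_I$ is a bijection from $\mathcal C$ to $\mathbb F_q^I$. The field $\mathbb F_q$ serves only as an alphabet and is unrelated to $\mathbb K$. We identify $\mathbb F_q^m$ with $\{0,1\}^\ell$.

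We first define a *core function* $B^\circ$. It has $d$ *blocks* of variables $(x_{j,a})_{a\in\mathbb F_q}$, one for each $j\in[d]$, and $\ell$ *key variables* $\lambda=(\lambda_1,\dots,\lambda_\ell)$. Its value is $1$ exactly when both of the following hold:

- each block $j$ has a single variable $x_{j,a_j}$ set to $1$;
- $(a_1,\dots,a_d,\lambda)\in\mathcal C$.

The function $B$ is obtained from $B^\circ$ by replacing each key variable with the disjunction of a *pool* of $q^2$ fresh variables. It has $n=dq+\ell q^2$ variables and is computable in time polynomial in $n$. Since $\log n=\Theta(w)$ and $m=\Theta(\sqrt w/(\log w)^{1/4})$, we have $\ell=\Theta(L(n))$.

**Theorem 2.** *Fix $0<\gamma\le1/3$. Over every field, each function $F$ with $\mathit{supp}(F)=\mathit{supp}(B)$ satisfies*
$$R_\gamma(F)\ge 2^{\Omega(L(n))},$$
*where the constant depends only on $\gamma$. Moreover $R_\gamma(B)\le 2^{O(L(n))}$.*

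The main step concerns the core function and requires balance only on the keys.

**Proposition 1.** *Fix $0<\beta\le1/2$ and let $m$ be large enough in terms of $\beta$. Suppose that a function $F^\circ$ with the same support as $B^\circ$ is a sum of $N$ decomposable products, each with at least $\beta\ell$ key variables on either side. Then $\log N\ge\beta^2\ell/1000$.*

Setting $x_{j,a_j}=1$ for each $j$, and all other block variables to $0$, turns $F^\circ$ into a tensor $T(a_1,\dots,a_d,\lambda)$. This tensor has $d+m$ indices in $\mathbb F_q$, and its support is $\mathcal C$.

Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$ and put
$$\rho=\frac{25}{\beta^2m},\qquad z=\rho e_0 .$$
We assume $\rho\le1$. For the rest of this section, $y$ is the placement with $y_j=e_j$ for $j\le d$ and $y_j=z$ for the $m$ key coordinates. We bound $H(T;y)$ from below in Section 3.2 and from above in Section 3.3.

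### 3.2 The Price of a Code

For a set $I$ of $k$ coordinates, let $p_I=\frac1k\sum_{j\in I}y_j$ be its centroid. The next lemma says that $T$ costs at least as much as sharing a whole codeword among such centroids. It plays the role of the entropy bound in (NW 2026).

**Lemma 3.** *Let $\mathcal I$ be a family of at least two $k$-subsets of $[d+m]$ with pairwise distinct centroids, and let $\Sigma=\{p_I: I\in\mathcal I\}$. Then $H(T;y)\ge wk\,\delta(\Sigma)$.*

*Proof.* Define a tensor $T'$ with one index $(I,j)$ for every $I\in\mathcal I$ and $j\in I$. For each $c\in\mathcal C$, it has entry $T(c)$ at the position where every index $(I,j)$ has value $c_j$. Its other entries are zero.

For $t\in\mathbb R^{\mathcal I}$, let $\Psi(t)$ be the price of $T'$ when the index $(I,j)$ is placed at
$$p_I+t_I(y_j-p_I).$$
By Lemma 2, $\Psi$ is convex.

At the all-ones vector $\mathbf 1$, the index $(I,j)$ sits at $y_j$. There $T'$ is obtained from $T$ by copying each index the required number of times, so $H(T;y)\ge\Psi(\mathbf 1)$.

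At $t=0$, the site $p_I$ holds $c_I$, which determines $c$. Let each site compute $c$, and let one site divide by $T(c)$. The result is a shared label of size $q^k$, so $\Psi(0)\ge wk\,\delta(\Sigma)$. It remains to show that $\Psi(\mathbf 1)\ge\Psi(0)$.

Fix $I\in\mathcal I$ and let $\Sigma'=\Sigma\setminus\{p_I\}$. Consider the vector $t$ whose only non-zero coordinate is a small number $t_I=\varepsilon$, of either sign. For every $j\in I$, take a shared label $c_j$ of size $q$ on $\Sigma'\cup\{p_I+\varepsilon(y_j-p_I)\}$. Each site $p_{I'}\in\Sigma'$ sees all of $c_I$ and can replace it by $c_{I'}$. One of these sites also multiplies by $T(c)$. This produces $T'$, so
$$\Psi(t)\le w\sum_{j\in I}\delta\big(\Sigma'\cup\{p_I+\varepsilon(y_j-p_I)\}\big).\tag{3}$$

The function $p\mapsto\delta(\Sigma'\cup\{p\})$ is differentiable at $p_I$. Indeed, the maximum in the definition of $\delta$ is $\|\xi\|$-Lipschitz in $p$. It is almost surely differentiable at $p_I$, because $p_I\notin\Sigma'$ and ties therefore have probability zero. Dominated convergence gives the claim.

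Since $\sum_{j\in I}(y_j-p_I)=0$, the first-order terms in (3) cancel. Hence $\Psi(t)\le\Psi(0)+o(|\varepsilon|)$.

For $\tau>0$, the point $-\tau\mathbf 1$ is the average over $I$ of these vectors $t$, taken with $\varepsilon=-\tau|\mathcal I|$. Convexity gives $\Psi(-\tau\mathbf 1)\le\Psi(0)+o(\tau)$. Using convexity once more,
$$(1+\tau)\Psi(0)\le\Psi(-\tau\mathbf 1)+\tau\Psi(\mathbf 1)\le\Psi(0)+\tau\Psi(\mathbf 1)+o(\tau).$$
Subtract $\Psi(0)$, divide by $\tau$, and let $\tau\to0$. ∎

**Lemma 4.** *For large $m$, $H(T;y)\ge w\,(d+m\rho-0.8)$.*

*Proof.* Let $\mathcal I$ consist of the $k$-sets that contain either all of the key coordinates or none of them. Such a set is determined by its intersection with $[d]$, so the centroids are distinct.

Let $\xi_0,\dots,\xi_d$ be independent standard Gaussians, and let $M_r$ be the sum of the $r$ largest among $\xi_1,\dots,\xi_d$. Note that $k-m=d-k$. Lemma 3 gives
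$$H(T;y)\ge w\sqrt{2\pi}\;\mathbb E\max\{m\rho\,\xi_0+M_{d-k},\;M_k\}.$$
Choose the first expression when $\xi_0>0$ and the second otherwise. By symmetry $\mathbb EM_{d-k}=\mathbb EM_k$, so
$$H(T;y)\ge w\big(m\rho+\sqrt{2\pi}\,\mathbb EM_k\big).$$

Let $Z$ be the $k$-th largest of $\xi_2,\dots,\xi_d$. Then
$$\sqrt{2\pi}\,\mathbb EM_k=\sqrt{2\pi}\,d\;\mathbb E\big[\xi_1\mathbb 1_{\xi_1>Z}\big]=d\;\mathbb E\,e^{-Z^2/2}.$$

Let $U$ be the upper Gaussian tail probability at $Z$. It is the $k$-th smallest of $d-1$ independent uniform variables, so it has the distribution $\mathrm{Beta}(k,d-k)$. Its mean is $\frac12+\frac{m}{2d}$ and its variance is at most $\frac1{4d}$. Its fourth central moment is $O(d^{-2})$. Since $m^2=d/100$,
$$\mathbb E\big(U-\tfrac12\big)^2\le\frac{1.01}{4d},\qquad \mathbb E\big(U-\tfrac12\big)^4=O(d^{-2}).$$

As a function of $U$, the quantity $e^{-Z^2/2}$ is bounded, smooth and symmetric about $\frac12$. Near $\frac12$ we have $|Z|\sim\sqrt{2\pi}\,|U-\frac12|$. Therefore, uniformly in $U$,
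$$e^{-Z^2/2}=1-\pi\big(U-\tfrac12\big)^2+O\Big(\big(U-\tfrac12\big)^4\Big).$$
It follows that $\sqrt{2\pi}\,\mathbb EM_k\ge d-1.01\pi/4-O(1/d)$. This is at least $d-0.8$ for large $d$. ∎

### 3.3 The Price of a Sum of Products

Joining every index to the origin by a wire costs $w(d+m\rho)$. Lemma 4 says that at most $0.8w$ can be saved on this amount. We now show that each of the two factors of a decomposable product saves almost $w/2$.

A factor that reads many blocks saves by moving to their centroid. A factor that reads few blocks saves by moving towards the keys.

**Lemma 5.** *For every $J\subseteq[d]$, possibly empty, and every real $b\in[\beta m,m]$, there is a point $u$ with $\|z-u\|\le2\rho$ and*
$$\sum_{j\in J}\|e_j-u\|+b\,\|z-u\|\le|J|+b\rho-0.48 .$$

*Proof.* Let $\tau=1/(\beta m)$, so that $\tau\le\rho$.

Suppose first that $|J|\ge\beta^2m^2$, and take $u=\frac1{|J|}\sum_{j\in J}e_j$. Then
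$$\sum_{j\in J}\|e_j-u\|=|J|\sqrt{1-1/|J|}\le|J|-\tfrac12 .$$
The point $u$ is orthogonal to $z$, so
$$b\,\|z-u\|=b\sqrt{\rho^2+1/|J|}\le b\rho+\frac{b}{2\rho|J|}\le b\rho+\frac1{50}.$$
Also $\|u\|\le\tau$, which gives $\|z-u\|\le2\rho$.

Now suppose that $|J|<\beta^2m^2$, and take $u=\tau e_0$. Then
$$\sum_{j\in J}\|e_j-u\|\le|J|\big(1+\tau^2/2\big)\le|J|+\tfrac12 .$$
Moreover $\|z-u\|=\rho-\tau$, so $b\,\|z-u\|\le b\rho-1$. ∎

**Lemma 6.** *Let $S\subseteq[d]$ and let $t$ be an integer with $\beta\ell\le t\le(1-\beta)\ell$. Suppose that*
$$V(a,\lambda)=\sum_i f_i(a_S,\lambda_{A_i})\;h_i(a_{[d]\setminus S},\lambda_{[\ell]\setminus A_i})$$
*is a sum of at most $N$ terms, where the sets $A_i\subseteq[\ell]$ all have size $t$ but may differ. Then*
$$H(V;y)\le w\,(d+m\rho-0.96)+4\rho\log N .$$

*Proof.* Let $u$ be the point given by Lemma 5 for $S$ and $b=t/w$. Let $u'$ be the point given for $[d]\setminus S$ and $b'=(\ell-t)/w$. Both $b$ and $b'$ lie in $[\beta m,m]$, and $b+b'=m$.

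Take the tensor product of the following wires:

- for $j\in S$, a wire of size $q$ between $e_j$ and $u$;
- for $j\notin S$, a wire of size $q$ between $e_j$ and $u'$;
- between $z$ and $u$, a wire carrying a pair $(i,\mu)\in[N]\times\{0,1\}^t$;
- between $z$ and $u'$, a wire carrying a pair $(i',\mu')\in[N]\times\{0,1\}^{\ell-t}$.

We may pad the sum with zero terms so that $i$ ranges over $[N]$. At $u$, apply the linear form with coefficients $f_i(a_S,\mu)$. At $u'$, apply the linear form with coefficients $h_{i'}(a_{[d]\setminus S},\mu')$. At $z$, map $(i,\mu,i',\mu')$ to zero if $i\ne i'$. Otherwise map it to the string $\lambda$ with $\lambda_{A_i}=\mu$ and $\lambda_{[\ell]\setminus A_i}=\mu'$.

These local maps produce $V$. By (P1)–(P3) and Lemma 5, its price is at most
$$w\big(d+(b+b')\rho-0.96\big)+\big(\|z-u\|+\|z-u'\|\big)\log N .$$
Both distances are at most $2\rho$. ∎

The number $i$ of the summand travels only a distance $O(\rho)$. This is why $\log N$ has the small coefficient $4\rho$ instead of the coefficient $\delta(\Sigma)$ of (P4).

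*Proof of Proposition 1.* Write $F^\circ=\sum_{i=1}^N f_i(X_i)h_i(Y_i)$, and let $A_i$ be the set of keys in $X_i$.

For $S\subseteq[d]$, define $f_{i,S}(a_S,\lambda_{A_i})$ as follows. It is zero unless $x_{j,a_j}\in X_i$ for every $j\in S$. In that case it is the value of $f_i$ when these variables are $1$, the other block variables of $X_i$ are $0$, and the keys are $\lambda_{A_i}$. Define $h_{i,S}$ in the same way from $h_i$, $Y_i$ and $[d]\setminus S$.

For given $i$ and $a$, the product $f_{i,S}h_{i,S}$ vanishes unless $S=\{j:x_{j,a_j}\in X_i\}$. For that $S$ it equals the value of $f_ih_i$. Hence
$$T(a,\lambda)=\sum_{S\subseteq[d]}\;\sum_{i=1}^N f_{i,S}(a_S,\lambda_{A_i})\;h_{i,S}(a_{[d]\setminus S},\lambda_{[\ell]\setminus A_i}).$$
Grouping the terms by $S$ and $|A_i|$ writes $T$ as a sum of at most $2^d(\ell+1)$ tensors to which Lemma 6 applies.

The placement $y$ has $d+1$ sites, all in the unit ball. By (2), their value of $\delta$ is at most $5\sqrt{\log m}$ for large $m$. The additive term in (P4) is therefore at most
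$$5\sqrt{\log m}\,\big(d+\log(\ell+1)\big)\le505\,m^2\sqrt{\log m}\le0.06\,w .$$
Combining this with Lemmas 4 and 6 gives
$$w(d+m\rho-0.8)\le w(d+m\rho-0.96)+4\rho\log N+0.06\,w .$$
Thus $\log N\ge w/(40\rho)=\beta^2\ell/1000$. ∎

### 3.4 Proof of Theorem 2

It remains to pass from balance on all variables to balance on the keys.

**Lemma 7.** *Suppose that $\ell$ disjoint pools of equal size together contain at least $(1-\gamma/2)n$ of $n$ variables. Take fewer than $\frac12e^{\gamma\ell/16}$ partitions, each $\gamma$-balanced. Then one can choose a representative in each pool so that every partition has at least $\gamma\ell/4$ representatives on either side.*

*Proof.* Choose the representatives uniformly and independently. A given side of a given partition contains at least $\gamma n/2$ pool variables, so its expected number of representatives is at least $\gamma\ell/2$. By the Chernoff bound, it has fewer than $\gamma\ell/4$ with probability at most $e^{-\gamma\ell/16}$. A union bound finishes the proof. ∎

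Let $F$ have the same support as $B$, and write it as a sum of $N=R_\gamma(F)$ balanced products. If $N\ge\frac12e^{\gamma\ell/16}$, the lower bound holds.

Otherwise Lemma 7 applies, because the pools contain a $1-o(1)$ fraction of the variables. Set every pool variable other than the representatives to $0$. Decomposable products remain decomposable products. The resulting function has the support of $B^\circ$, with the representatives as keys. Proposition 1 with $\beta=\gamma/4$ gives $\log N\ge\gamma^2\ell/16000=\Omega(L(n))$.

For the upper bound, let $Y$ be the union of $\ell/2$ pools, so that $|Y|=(1/2-o(1))n$. The function $B$ depends on $Y$ only through $\ell/2$ disjunctions. Summing over their possible values gives $2^{\ell/2}$ balanced products. This proves Theorem 2. ∎

Over $\mathbb F_2$, decomposable products are the indicator functions of rectangles. Theorem 2 thus also says that $2^{\Omega(L(n))}$ balanced rectangles are needed to write $B$ as an exclusive or, even if each rectangle has its own partition.

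## 4 Consequences for Positive AC

### 4.1 Graph Functions

For a graph $G$ with one variable per vertex, de Colnet and Mengel (2021) consider
$$F_G=\prod_{\{u,v\}\in E(G)}\big(1+\max(x_u,x_v)\big).$$
This function has a positive AC of linear size. For expander graphs they show that (1) needs exponentially many summands when all partitions coincide. For a different family of graphs we obtain a superpolynomial bound without that condition.

**Theorem 3.** *There is an infinite family of graphs $G$ of maximum degree three, constructible in polynomial time, such that over $\mathbb R$ and for every fixed $0<\gamma\le1/3$,*
$$R_\gamma(F_G)\ge2^{\Omega(L(n))},\qquad n=|V(G)|.$$

*Proof.* We encode $B^\circ$ in a graph and then recover a function with its support by operations that preserve decomposable products.

*The graph.* The function $B^\circ$ has a Boolean circuit of size $q^{O(1)}$. Its Tseitin encoding is a CNF with clauses of size at most three. Each model of $B^\circ$ has exactly one satisfying extension, and the other assignments have none.

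For a variable $x$ with $r$ occurrences, put $x^0=x$ and introduce new variables $x^1,\dots,x^r$ and $\tilde x^0,\dots,\tilde x^r$. Add the clauses
$$(\neg x^i\lor\neg\tilde x^i)\quad\text{and}\quad(\tilde x^i\lor x^{i+1}),$$
with superscripts taken modulo $r+1$. They force $x^i=x$ and $\tilde x^i=\neg x$ for all $i$. Replace the $i$-th original occurrence of $x$, for $1\le i\le r$, by $x^i$ if it is positive and by $\tilde x^i$ if it is negative.

Satisfying extensions are still unique. Every clause now has only positive or only negative literals. Every variable occurs at most three times, and each variable of $B^\circ$ occurs twice.

Let $G_0$ be the incidence graph of this CNF. To each key vertex attach a path of $|V(G_0)|^2$ new vertices, and call the result $G$. It has maximum degree three, and $\log n=\Theta(w)$.

*Choosing the keys.* Use the $\ell$ paths as pools. They contain a $1-o(1)$ fraction of the vertices. Given a sum of $N$ balanced products for $F_G$, either $N\ge\frac12e^{\gamma\ell/16}$ and we are done, or Lemma 7 gives a representative on each path.

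We use two operations. The first eliminates a variable $x$ by replacing $F$ with $\alpha F|_{x=0}+\alpha'F|_{x=1}$ for constants $\alpha,\alpha'$. The second applies a $2\times2$ matrix to the pair $(F|_{x=0},F|_{x=1})$. Both act on only one factor of each product, and both leave the sides of the remaining variables unchanged.

*Eliminating the clauses.* Consider a clause vertex with $r$ neighbours, of which $\sigma$ have value $1$. Its edges contribute $2^\sigma$ when the clause vertex is $0$, and $2^r$ when it is $1$. Eliminate it so as to leave the factor $2^\sigma-1$ for a positive clause, or $2^\sigma-2^r$ for a negative clause. This factor is non-zero exactly when the clause is satisfied.

Now sum over all variables of the CNF that do not belong to $B^\circ$. Since satisfying extensions are unique, nothing cancels. We obtain a function $F^\circ$ with the support of $B^\circ$, multiplied by the factors of the paths.

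*Eliminating the paths.* Each edge contributes an entry of the invertible matrix
$$Q=\begin{pmatrix}1&2\\2&2\end{pmatrix}.$$
Consider a path $v_0,v_1,v_2,\dots$, where $v_0$ is a key vertex and $v_r$ is the representative. Set the vertices after $v_r$ to $1$, which leaves a non-zero constant. Sum over $v_0,\dots,v_{r-1}$. This applies $Q^r$ to that key argument of $F^\circ$ and renames it $v_r$. Then apply $Q^{-r}$ to $v_r$.

After doing this for every path, we have a non-zero multiple of $F^\circ$ with the representatives as keys, written as a sum of $N$ decomposable products. Proposition 1 with $\beta=\gamma/4$ gives $\log N=\Omega(\ell)=\Omega(L(n))$. ∎

### 4.2 Decomposability Near the Output Only

Since the factors in Theorems 2 and 3 are arbitrary, most of a circuit need not be restricted at all.

**Definition 2.** An AC for a function of $n$ variables is *$\gamma$-top-decomposable* if every product node $g$ with $|\mathit{var}(g)|>(1-\gamma)n$ is decomposable. Its inputs may in addition be arbitrary functions of at most $(1-\gamma)n$ variables, each counting as one node.

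The usual decomposition argument extends to these circuits.

**Lemma 8.** *If $F$ has a $\gamma$-top-decomposable AC of size $s$, then $R_\gamma(F)=O(ns)$.*

*Proof.* Call a node *large* if it has more than $(1-\gamma)n$ variables, and *medium* if it has between $\gamma n$ and $(1-\gamma)n$. Insert decomposable multiplications by $x+\overline x$ so that the output has all $n$ variables and every large sum node is smooth. The size becomes $O(ns)$.

We claim that every large node $g$ computes a sum $\sum_v F_v\,h_{g,v}$. Here $v$ ranges over the medium nodes below $g$, $F_v$ is the function computed at $v$, and $h_{g,v}$ depends only on $\mathit{var}(g)\setminus\mathit{var}(v)$.

The proof is by induction. At a large sum node both arguments are large, and we add their representations. At a large product node, one argument has more than $(1-\gamma)n/2\ge\gamma n$ variables, so it is medium or large. We multiply it, or its representation, by the other argument, whose variables are disjoint from its own.

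At the output node, the claim gives one $\gamma$-balanced product per medium node. ∎

**Theorem 4.** *Fix $0<\gamma\le1/3$. Each of the following quantities is at least $2^{\Omega(L(n))}$:*

1. *the size of a real $\gamma$-top-decomposable AC for $F_G$, with $G$ as in Theorem 3;*
2. *the size of a $\gamma$-top-decomposable AC over any field whose support is $\mathit{supp}(B)$;*
3. *the total size of complex $\gamma$-top-decomposable AC $C_1,\dots,C_r$ such that $\sum_j|C_j|^2$ has support $\mathit{supp}(B)$.*

*Proof.* The first two items follow from Lemma 8 and Theorems 3 and 2. For the third, a generic linear combination of the $C_j$ has the union of their supports as its support. That union is $\mathit{supp}(B)$. Apply Lemma 8 to each $C_j$, and Theorem 2 to the linear combination. ∎

De Colnet and Mengel derive lower bounds for monotone AC from their supports alone. Item 2 is a bound of that kind in the presence of negative constants. Item 3 covers sums of squares of circuits (Loconte, Mengel, and Vergari 2025), with no requirement that the squared circuits be structured.

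## 5 Conclusion

We have shown that sums of balanced decomposable products can need superpolynomially many terms for explicit functions, even when the factors have signs and every term has its own partition. The counting method used for monotone and for structured circuits therefore gives superpolynomial bounds without either restriction. It also applies when only the topmost products of a circuit are decomposable.

Our argument pays for all $2^d$ ways of distributing the blocks between two factors, and it saves only $\Theta(w)$. This keeps $d$ below $\log n$ and limits the size of the bound. The function $B$ itself attains that bound up to a constant in the exponent, so a stronger result needs another function.

**Open Question 1.** Is $R_{1/3}(F_G)\ge2^{n^{\Omega(1)}}$ for some family of bounded-degree graphs $G$?

## Appendix

**Lemma 2.** *For every non-zero tensor $T$, the function $y\mapsto H(T;y)$ is convex.*

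The proof splits the identity map into a few pieces, each of which can be stretched along a given line at a cost that is almost linear in the displacement. It uses the commutation rule between differentiation and multiplication. This use was suggested by the anticommuting matrices in the sum-of-squares identities of Hrubeš (2024).

Fix a site $p$, a vector $v\ne0$ and an integer $r\ge1$. A *filter* is a tensor with an input index and an output index in $[r]$, and with further indices fixed at $p-v$ and $p+v$. For a filter $A$ and $t_1,t_2\in[-1,1]$, let $H(A;t_1,t_2)$ be its price when the input is at $p+t_1v$ and the output is at $p+t_2v$.

The *composition* $AA'$ contracts the output of $A$ with the input of $A'$. By (P1) and (P2),
$$H(AA';t_1,t_3)\le H(A;t_1,t_2)+H(A';t_2,t_3).\tag{4}$$
We write $\mathrm{id}$ for the identity matrix on $[r]$, viewed as a filter.

**Lemma 9.** *For every integer $\alpha$ with $|\alpha|\le\log r$, there are a wire $Z_\alpha$ between $p-v$ and $p+v$ and filters $A_\alpha,A'_\alpha$ such that $\mathrm{id}\otimes Z_\alpha=A_\alpha+A'_\alpha$ and*
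$$H(A_\alpha;t_1,t_2)\le H(Z_\alpha)+(1+\alpha)(t_2-t_1)\|v\|\quad\text{if }t_1\le t_2,$$
$$H(A'_\alpha;t_1,t_2)\le H(Z_\alpha)+(1-\alpha)(t_1-t_2)\|v\|\quad\text{if }t_1\ge t_2 .$$

*Proof.* Assume first that $\alpha\ge0$. Let $P_\nu$ be the space of homogeneous polynomials of degree $\nu$ in variables $s_1,\dots,s_r$, and put
$$\theta_\nu=\log\frac{\dim P_{\nu+1}}{\dim P_\nu}=\log\frac{\nu+r}{\nu+1}.$$
We have $\theta_0=\log r$ and $\theta_\nu\to0$. Choose the least $\nu\ge1$ with $\theta_\nu\le\alpha+1$. Then $\theta_{\nu-1}\ge\alpha$.

Let $Z_\alpha$ be the identity on $P_\nu$, read as a map from $p-v$ to $p+v$. Over every field, for all $a,b\in[r]$ and $f\in P_\nu$,
$$\partial_b(s_af)-s_a\,\partial_bf=\mathbb 1_{a=b}\,f .$$
Take $a$ as the input and $b$ as the output. Let $A_\alpha$ be the tensor of $f\mapsto\partial_b(s_af)$, and let $A'_\alpha$ be the tensor of $f\mapsto-s_a\partial_bf$. Their sum is $\mathrm{id}\otimes Z_\alpha$.

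For $t_1\le t_2$, cut the segment from $p-v$ to $p+v$ at the input and output sites. Put wires for $P_\nu$, $P_{\nu+1}$ and $P_\nu$ on the three consecutive pieces. Multiplication by $s_a$ at the input site and differentiation by $\partial_b$ at the output site are local maps that produce $A_\alpha$. The wires cost $H(Z_\alpha)+\theta_\nu(t_2-t_1)\|v\|$.

For $t_1\ge t_2$, the output site comes first. We produce $A'_\alpha$ in the same way, with $P_{\nu-1}$ on the middle piece. The wires cost $H(Z_\alpha)-\theta_{\nu-1}(t_1-t_2)\|v\|$. Both claimed bounds follow.

For $\alpha<0$, use the construction for $-\alpha$ and $-v$, and exchange the two filters. ∎

**Lemma 10.** *Let $W=\lfloor\log r\rfloor$. There are a product $Z$ of wires between $p-v$ and $p+v$, and filters $\Phi_\alpha$ for the integers $-W\le\alpha\le W+1$, such that $\mathrm{id}\otimes Z=\sum_\alpha\Phi_\alpha$ and*
$$H(\Phi_\alpha;t,0)\le H(Z)+(2-\alpha t)\|v\|\qquad\text{for all }t\in[-1,1].$$

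*Proof.* Let $Z=\bigotimes_{\alpha=-W}^{W}Z_\alpha$ and $E_\alpha=\mathrm{id}\otimes Z_\alpha$. Define
$$\Phi_\alpha=A'_{-W}\cdots A'_{\alpha-1}\,A_\alpha\,E_{\alpha+1}\cdots E_W\quad(\alpha\le W),\qquad \Phi_{W+1}=A'_{-W}\cdots A'_W .$$
The sum telescopes to $E_{-W}\cdots E_W=\mathrm{id}\otimes Z$.

A factor whose input and output are at the same point of the segment costs at most the price of its own wire. By (4), we may let a single factor cover the whole displacement from $t$ to $0$. The earlier factors stay at $t$ and the later ones at $0$.

If $t\le0$, use $A_\alpha$. The cost above $H(Z)$ is at most $-(1+\alpha)t\|v\|$. If $t\ge0$, use $A'_{\alpha-1}$. The cost above $H(Z)$ is at most $(2-\alpha)t\|v\|$.

The required factor is missing only when $t\le0$ and $\alpha=W+1$, or when $t\ge0$ and $\alpha=-W$. In these cases cover the displacement with a plain wire of size $r$, which costs at most $(W+1)|t|\,\|v\|$. In every case the extra cost is at most $(2-\alpha t)\|v\|$. ∎

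*Proof of Lemma 2.* Let $y=(1-\tau)y^0+\tau y^1$ with $\tau\in[0,1]$, and let $v=y^1-y^0$. For each index $j$ with $v_j\ne0$, apply Lemma 10 to the site $y_j$, the vector $v_j$ and the size $r_j$ of that index. This gives a product of wires $Z^j$ and filters $\Phi^j_\alpha$. All sums and products over $j$ below range over these indices.

Contract each index $j$ of $T$ with the input of $\Phi^j_{\alpha_j}$, and call the result $T_{\boldsymbol\alpha}$. Place its output indices according to $y$. Then
$$T\otimes\bigotimes_jZ^j=\sum_{\boldsymbol\alpha}T_{\boldsymbol\alpha}.$$

For any $t\in[-1,1]$, we can produce $T_{\boldsymbol\alpha}$ by placing $T$ at $y+tv$ and performing the contractions there. Hence
$$H(T_{\boldsymbol\alpha})\le H(T;y+tv)+\sum_j\Big(H(Z^j)+(2-\alpha_jt)\|v_j\|\Big).$$
Average this inequality for $t=-\tau$ and $t=1-\tau$, with weights $1-\tau$ and $\tau$. The terms involving $\alpha_j$ cancel.

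Let $\Sigma$ consist of all sites of $y$, $y-v$ and $y+v$. Apply (P4), and subtract $\sum_jH(Z^j)$ using (P1). This gives
$$H(T;y)\le(1-\tau)H(T;y^0)+\tau H(T;y^1)+\sum_j\Big(2\|v_j\|+\delta(\Sigma)\log(2\log r_j+2)\Big).$$

Finally, apply this inequality to $T^{\otimes M}$, merging the $M$ copies of each index. The three prices are multiplied by $M$, while the last sum is $O(\log M)$. Divide by $M$ and let $M\to\infty$. ∎

## References

Alon, N.; Kumar, M.; and Volk, B. L. 2020. Unbalancing sets and an almost quadratic lower bound for syntactically multilinear arithmetic circuits. *Combinatorica* 40.

Bova, S.; Capelli, F.; Mengel, S.; and Slivovsky, F. 2016. Knowledge compilation meets communication complexity. In *IJCAI*.

Claude. 2026. VP ≠ VNP over every field. Anthropic formal-math repository.

Darwiche, A. 2003. A differential approach to inference in Bayesian networks. *Journal of the ACM* 50.

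de Colnet, A., and Mengel, S. 2021. A compilation of succinctness results for arithmetic circuits. In *KR*. arXiv:2110.13014.

Ďuriš, P.; Hromkovič, J.; Jukna, S.; Sauerhoff, M.; and Schnitger, G. 2004. On multi-partition communication complexity. *Information and Computation* 194.

Hrubeš, P. 2024. A subquadratic upper bound on sum-of-squares composition formulas. In *CCC*.

Loconte, L.; Mengel, S.; and Vergari, A. 2025. Sum of squares circuits. In *AAAI*.

Martens, J., and Medabalimi, V. 2014. On the expressive efficiency of sum product networks. arXiv:1411.7717.

[NW 2026] General arithmetic circuit lower bounds for the Nisan–Wigderson polynomial. arXiv:2612.29936.

OpenAI. 2026. Preprints on Euclidean prices of tensors and arithmetic circuit lower bounds, November 2026. References OAI26a–d of Raz (2026). The pricing theorem is Theorem 1.1 of OAI26a and Theorem 3.1 of OAI26b.

Poon, H., and Domingos, P. 2011. Sum-product networks: A new deep architecture. In *UAI*.

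Raz, R. 2026. Exponential lower bounds for non-commutative circuits. arXiv:2612.06725.

Raz, R.; Shpilka, A.; and Yehudayoff, A. 2008. A lower bound for the size of syntactically multilinear arithmetic circuits. *SIAM Journal on Computing* 38.

Raz, R., and Yehudayoff, A. 2008. Balancing syntactically multilinear arithmetic circuits. *Computational Complexity* 17.

Raz, R., and Yehudayoff, A. 2011. Multilinear formulas, maximal-partition discrepancy and mixed-sources extractors. *Journal of Computer and System Sciences* 77.

Valiant, L. G. 1980. Negation can be exponentially powerful. *Theoretical Computer Science* 12.

van Bremen, T., and Pote, Y. 2026. DNFs and d-Ds are superpolynomially separated. arXiv:2612.05167.
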